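\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\pen}{\mathrm{pen}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf The regularization path of sparse-penalized deep neural networks can miss the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
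Oracle inequalities for sparse-penalized neural networks let the width and the weights grow like any power of the sample size $n$, but keep the depth logarithmic. We determine the effect of allowing depth $n^a$. For regression and logistic classification with an $s$-H\"older target on $[0,1]^d$, we compute, up to constants, the worst-case risk of the best ReLU network on the whole regularization path. It has the minimax order if and only if $a<d/(4s+2d)$. For $a\ge 1/2$ it is of order $n^{-2s/(4s+d)}$. Hence the rate obtained by Kengne and Wade cannot be improved for very deep networks, even with independent data and with tuning parameters chosen by an oracle. On the same networks, a sparsity constraint, or the square of the penalty, gives the minimax rate. When $a\ge1/2$, a polynomial loss also occurs for every additive penalty of at most quadratic growth, including the lasso, SCAD and weight decay.

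\section{Introduction}
Empirical risk minimizers over deep neural networks (DNNs) achieve the minimax rate $n^{-2s/(2s+d)}$ of \cite{stone} on H\"older classes once the size of the network is matched to the smoothness $s$. See \cite{sh}, \cite{kl} for results up to logarithms and \cite{nagler} for the exact order. To avoid knowing $s$, Ohn and Kim \cite{ok} take a large class of networks and penalize the number of parameters. Their method has been carried over to time series in \cite{kfk}, \cite{kw}, \cite{kw2}, \cite{kw3}, among others.

\medskip

Given a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ and a loss $\ell$, a sparse-penalized DNN (SPDNN) estimator is any
\begin{equation}\label{spdnn}
\hh\in\argmin_{h\in\cH_\sigma(L_n,N_n,B_n,F)}\Big[\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)+\lambda\|\theta(h)\|_{\clip,\tau}\Big],
\qquad \|\theta\|_{\clip,\tau}=\sum_j\Big(\frac{|\theta_j|}{\tau}\wedge1\Big).
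\end{equation}
Here $\theta(h)$ lists the parameters of $h$, and $L_n,N_n,B_n,F$ bound its depth, width, parameters and output. Kengne and Wade \cite{kw} study (\ref{spdnn}) for $\psi$-weakly dependent data, with $N_n$ and $B_n$ of any polynomial order and $L_n\lesssim\log n$. For an $s$-H\"older regression function, their Theorem 4.2 gives, up to logarithms, the rate $n^{-2s\nu_4/(2s+d)}\vee n^{-\nu_6}$, where $\nu_4+\nu_6\le1$ and $\nu_6<1/2$. The best choice of these exponents yields
\begin{equation}\label{kwrate}
n^{-2s/(4s+d)}.
\end{equation}

Two improvements suggest themselves. One is to replace (\ref{kwrate}) by the minimax rate, which is possible up to logarithms for independent and for several kinds of mixing data (\cite{ok}, \cite{kfk}, \cite{kw3}). The other is to treat the depth like the width. Since $L_n$ is only an upper bound, and every layer in use is paid for through the penalty, one might expect the estimator to select its own depth. We show that the two improvements are incompatible, and we find the exact trade-off between them.

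\begin{itemize}
\item[(i)] \textbf{Exact rate of the regularization path}. Let $L_n\asymp n^a$ and $a_*=d/(4s+2d)$. With the clipping thresholds of \cite{kw}, the best minimizer of (\ref{spdnn}) over all $\lambda$, chosen with knowledge of the data and of the target, has worst-case risk of order
\begin{equation}\label{rate}
r_n=\begin{cases}
n^{-2s/(2s+d)} & \text{if } 0<a<a_*,\\[2pt]
(n^{a-1}\log n)^{4s/(4s+d)} & \text{if } a_*\le a<1/2,\\[2pt]
n^{-2s/(4s+d)} & \text{if } a\ge1/2.
\end{cases}
\end{equation}
\item[(ii)] \textbf{A polynomial gap between penalty and constraint}. For $a\ge a_*$, the sparsity-constrained estimator over the same networks is minimax. So is the estimator penalized by the \emph{square} of the clipped norm, and its tuning does not involve $s$.
\item[(iii)] \textbf{Other additive penalties}. For $a\ge1/2$, no penalty $\sum_j\pi(|\theta_j|)$ with $\pi$ nondecreasing and $\pi(w)/w^2$ nonincreasing reaches the minimax exponent, even if the whole function $\pi$ is chosen by an oracle. For $s\le1$, none improves on the exponent in (\ref{kwrate}).
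\end{itemize}

The mechanism is as follows. A very deep network with $S$ parameters stores about $S^2$ bits, so it can lower the empirical risk by about $S^2/n$ by fitting noise. This gain is convex in $S$, while the penalty is linear. To prevent interpolation, which occurs at $S\asymp\sqrt n$, each parameter must cost about $n^{-1/2}$. At that price, the parameters that describe the target are not worth buying.

\medskip

The quadratic capacity of deep networks and the bit extraction technique behind it are known, see \cite{gj}, \cite{bmm}, \cite{bhlm}. They have been used for approximation in \cite{yz}, \cite{siegel}, and for memorizing $n$ points with $O(\sqrt{n\log n})$ parameters in \cite{vys}. It is also known that an $L_0$ penalty need not recover the solutions of an $L_0$ constraint \cite{spzz}. The closest lower bounds we know of concern other phenomena. Those of \cite{zwj} are for local minima of separably penalized linear regression, and those of \cite{fgz} are for networks under heavy-tailed noise. The paper \cite{zs} finds the worst limiting error along the path of a description length penalty. To our knowledge, it had not been shown that the entire SPDNN path can be suboptimal.

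\medskip

Section \ref{asump} contains the notations and assumptions, and Section \ref{dnn} describes the networks. The results are stated in Section \ref{reg} for regression and in Section \ref{cla} for classification. They are proved in Section \ref{prove}.

\section{Notations and assumptions}\label{asump}
The input space is $\mathcal X=[0,1]^d$, and $\|\cdot\|_\infty$ is the sup-norm on $\mathcal X$. Fix $s,\mathcal K,\rho>0$. With $[s]$ the integer part of $s$, the H\"older ball $\mathcal C^{s,\mathcal K}$ consists of the functions on $\mathcal X$ such that
\[
\sum_{|\alpha|\le[s]}\|\partial^\alpha h\|_\infty+\sum_{|\alpha|=[s]}\sup_{x\ne x'}\frac{|\partial^\alpha h(x)-\partial^\alpha h(x')|}{|x-x'|^{s-[s]}}\le\mathcal K .
\]
We write $P_n$ for the sample average, $\|f\|_n^2=P_nf^2$ and $\|f\|^2=\int f^2dP_X$. The following conditions are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)\sim P$.
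\item[\textbf{(A2)}] The activation is $\sigma(z)=\max(z,0)$. Moreover $L_n\asymp n^a$ for some $a>0$, $N_n\ge n$, $B_n\ge1$ and $F\ge\mathcal K$.
\end{itemize}
An independent sequence is $\psi$-weakly dependent with vanishing coefficients, so our lower bounds apply to every dependence class of \cite{kw}. Our upper bounds serve to show that the lower bounds are sharp, and are claimed only under (A1). No result of \cite{kw} is used.

Positive constants $c,C$ may change from line to line. They depend only on $d,s,\mathcal K,\rho,F,a$ and the constants in the assumptions, as do those hidden in $\lesssim$ and $\asymp$. All statements are for $n$ large enough, and w.h.p. means with probability tending to one. Suprema are over Borel sets of parameters, hence universally measurable.

\section{Deep neural networks}\label{dnn}
A network of depth $L\ge1$ is a map $h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where the $A_l$ are affine and $\sigma$ acts coordinatewise. Its width is the largest dimension of a hidden layer. The vector $\theta^{(l)}$ collects the weights and biases of $A_l$, and $\theta(h)=(\theta^{(1)},\dots,\theta^{(L+1)})$. A network is always given together with its parameters. Its \emph{size} is the number $\|\theta(h)\|_0$ of nonzero parameters, and we set $\|\cdot\|_{\clip,0}=\|\cdot\|_0$. Let
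\[
\cH_n=\cH_\sigma(L_n,N_n,B_n,F)=\{h:\ \mathrm{depth}(h)\le L_n,\ \mathrm{width}(h)\le N_n,\ \|\theta(h)\|_\infty\le B_n,\ \|h\|_\infty\le F\}.
\]
Put $\bar\tau_n=((N_n+1)B_n)^{-(L_n+1)}$. For large $n$, every threshold allowed in Theorems 4.1 and 5.1 of \cite{kw} is at most $\bar\tau_n$. The \emph{regularization path} is the random set
\[
\cT_n=\{\hh:\ \hh \text{ satisfies (\ref{spdnn}) for some }\lambda>0\text{ and some }0\le\tau\le\bar\tau_n\}.
\]
It contains the output of every rule for choosing $(\lambda,\tau)$ in this range, validation included. The critical price of a parameter will be
\[
\mu_n=\frac{L_n\log n}{n}\quad\text{if }a<1/2,\qquad\qquad \mu_n=n^{-1/2}\quad\text{if }a\ge1/2 .
\]
Note that $r_n\asymp\mu_n^{4s/(4s+d)}$ when $a\ge a_*$.

\section{Nonparametric regression}\label{reg}
Let $\ell(z,y)=(y-z)^2$. Denote by $\mathcal P_s$ the set of laws of $(X,Y)$ with $X\in\mathcal X$ and $Y=h^*(X)+\epsilon$, where $h^*\in\mathcal C^{s,\mathcal K}$, the error $\epsilon$ is independent of $X$, and $\E e^{\beta\epsilon}\le e^{\beta^2\rho^2/2}$ for all $\beta\in\R$. The excess risk of $h$ is $\cE(h)=\|h-h^*\|^2$. Our main result is the following.

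\begin{thm}\label{thm1}
With $r_n$ given by (\ref{rate}),
\[
\sup_{P\in\mathcal P_s}\E\Big[\inf_{\hh\in\cT_n}\cE(\hh)\Big]\asymp r_n .
\]
More precisely, the following hold.
\begin{itemize}
\item[(i)] For each $n$ there is a law in $\mathcal P_s$ such that, w.h.p., every $\hh\in\cT_n$ satisfies $\cE(\hh)\ge cr_n$. Under this law, $\epsilon=\pm\rho$ and $X$ has a density bounded by $2^d$. If $\rho>F$, one can take $X$ uniform on $\mathcal X$.
\item[(ii)] If $\lambda=C'\mu_n$ with $C'$ a large constant and $\tau\le\bar\tau_n$, then $\sup_{P\in\mathcal P_s}\E[\cE(\hh)]\lesssim r_n$.
\end{itemize}
\end{thm}

Thus, for any $a>0$, the path misses the minimax rate by a power of $n$ for all $s>d(1-2a)/(4a)$. For example, when $d=1$ and $s=2$, the exponent starts to deteriorate at depth $n^{1/10}$ and falls from $4/5$ to $4/9$. The proof also identifies the penalty levels for which an oracle inequality is available.

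\begin{thm}\label{thm2}
Let $\hh$ be given by (\ref{spdnn}) with $\tau\le\bar\tau_n$. There are constants $c',C'>0$ with the following properties. If $\lambda\ge C'\mu_n$, then for all $P\in\mathcal P_s$,
\[
\E[\cE(\hh)]\lesssim\inf_{h\in\cH_n}\big\{\cE(h)+\lambda\|\theta(h)\|_{\clip,\tau}\big\}+\frac{\log n}{n}.
\]
If $0<\lambda\le c'\mu_n$, $h^*=0$, $\epsilon=\pm\rho$ and $X$ is uniform, then $\cE(\hh)\ge c$ w.h.p.
\end{thm}

\begin{rmrk}
Theorem 4.1 of \cite{kw} is stated for $\lambda\asymp(\log n)^{\nu_3}n^{-\nu_4}$ with any $\nu_4\in(0,1)$. By Theorem \ref{thm2}, its condition $L_n\lesssim\log n$ cannot be relaxed to any power of $n$. At depth $n^a$, the estimator is inconsistent as soon as $\nu_4>(1-a)\vee\frac12$.
\end{rmrk}

The class $\cH_n$ is not to blame for the loss in Theorem \ref{thm1}. It suffices to charge a network according to its capacity, as in the model selection theory of \cite{bbm}.

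\begin{thm}\label{thm3}
Let $a\ge a_*$. The following two estimators satisfy $\sup_{P\in\mathcal P_s}\E[\cE(\hh)]\lesssim n^{-2s/(2s+d)}$:
\begin{itemize}
\item[(i)] a minimizer of the empirical risk over the networks in $\cH_n$ of size at most $n^{a_*}$;
\item[(ii)] a minimizer over $\cH_n$ of the empirical risk plus $C'n^{-1}\|\theta(h)\|_{\clip,\tau}^2$, where $\tau\le\bar\tau_n$ and $C'$ is a large constant that does not depend on $s$.
\end{itemize}
\end{thm}

The penalty in (ii) is not a sum over the parameters, and the next result shows that this matters. Let $\Pi$ be the set of nondecreasing functions $\pi:[0,\infty)\to[0,\infty)$ such that $\pi(0)=0$ and $\pi(w)/w^2$ is nonincreasing on $(0,\infty)$. Put $\pen_\pi(h)=\sum_j\pi(|\theta_j(h)|)$. This covers the clipped $L_1$ penalty with any threshold, the $L_q$ penalties for $0\le q\le2$, SCAD, MCP and their sums, with all values of the tuning parameters.

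\begin{thm}\label{thm4}
Let $a\ge1/2$, and let $N_n$ and $B_n$ grow at most polynomially. Fix any error law allowed in $\mathcal P_s$ other than the point mass at $0$, for instance a Gaussian one; the constants may depend on it. Let $X$ be uniform on $\{0,1/m_0,\dots,1-1/m_0\}^d$, where $m_0$ is the least power of two with $m_0^d\ge n$.
\begin{itemize}
\item[(i)] For each $n$ there is $h^*\in\mathcal C^{s,\mathcal K}$ such that, w.h.p., for all $\pi\in\Pi$ and all minimizers $\hh$ over $\cH_n$ of the empirical risk plus $\pen_\pi$,
\[
\cE(\hh)\ge c\,(n\log n)^{-2s/(3s+(s\wedge1)+d)} .
\]
\item[(ii)] If $\pi$ ranges only over the clipped $L_1$ penalties, with all $\lambda>0$ and all $\tau\ge0$, the same holds with the bound $c\,(n\log n)^{-2s/(4s+d)}$.
\end{itemize}
\end{thm}

\begin{rmrk}
By Theorem \ref{thm1}(ii), part (ii) is sharp up to the logarithm, and so is part (i) when $s\le1$. For $s>1$, part (i) gives a polynomial loss, but we do not know whether its exponent is the best one. For $a<1/2$, thresholds above $\bar\tau_n$ are not covered by our results.
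\end{rmrk}

\section{Binary classification}\label{cla}
Let $Y\in\{-1,1\}$ and $\ell(z,y)=\log(1+e^{-yz})$. The target $h^*$ is the log-odds of $Y=1$ given $X$, and $\cE(h)=\E[\ell(h(X),Y)-\ell(h^*(X),Y)]$. Denote by $\mathcal Q_s$ the set of laws with $X\in\mathcal X$ and $h^*\in\mathcal C^{s,\mathcal K}$.

\begin{thm}\label{thm5}
Theorems \ref{thm1}, \ref{thm2}, \ref{thm3} and \ref{thm4} hold for the logistic loss, with $\mathcal Q_s$ in place of $\mathcal P_s$ and without the conditions on $\epsilon$. In Theorem \ref{thm1}(i), one can take $X$ uniform on $\mathcal X$.
\end{thm}

\noindent The proof uses the curvature of the loss, and we make no claim for the hinge loss.

\section{Proofs of the main results}\label{prove}
We treat both losses at once, which also proves Theorem \ref{thm5}. Set
\[
\Delta(h)=P_n\big[\ell(h(X),Y)-\ell(h^*(X),Y)\big],\qquad \xi=\partial_z\ell(h^*(X),Y).
\]
Given $X$, the variable $\xi$ is centered and sub-Gaussian with a parameter $\rho'\le C$. For $|z|\le F$ we have $c\le\partial_z^2\ell(z,y)\le2$. Hence, if $\|h\|_\infty\le F$ and $f=h-h^*$,
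\begin{equation}\label{curv}
P_n(\xi f)+c\|f\|_n^2\le\Delta(h)\le P_n(\xi f)+\|f\|_n^2,\qquad c\|f\|^2\le\cE(h)\le\|f\|^2 .
\end{equation}

\subsection{Capacity and deviation bounds}
Let $\langle z\rangle=\sign(z)\lfloor n(|z|\wedge F)\rfloor/n$. Let $\cG_S$ be the set of functions $\langle h\rangle$, where $h$ has depth at most $L_n$ and size at most $S$, with no other restriction. For $u\ge0$, put
\[
\Psi(u)=(u+1)\big(\min(u,L_n\log n)+\log n\big).
\]
Considering $u<1$ and $u\ge1$ separately, we get
\begin{equation}\label{psi}
\Psi(u)\lesssim u^2+\log^2n,\qquad\text{and}\qquad \Psi(u)\lesssim n\mu_nu+\log n\quad\text{if }u\lesssim1/\mu_n .
\end{equation}
The first lemma combines the counting arguments of \cite{gj} and \cite{bmm}.

\begin{lem}\label{growth}
For $S\le n$, the class $\cG_S$ has at most $e^{C\Psi(S)}$ restrictions to any set of at most $n^2$ points.
\end{lem}
\begin{proof}
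A neuron whose incoming parameters all vanish outputs $0$ and can be deleted. This leaves at most $S$ hidden neurons, so there are at most $n^{C(S+1)}$ layered graphs to consider. Fix one, with parameters $\theta\in\R^S$, $S\ge1$. The value $\langle h(x)\rangle$ is determined by the signs of $h(x)-y$ for $y\in n^{-1}\Z\cap[-F,F]$. We use Warren's bound, in the form given in \cite{gj}: $m\ge S$ polynomials of degree at most $k$ in $S$ variables take at most $(8ekm/S)^S$ sign vectors in $\{-1,0,1\}^m$.

For each point and each of the at most $2^S$ activation patterns, the inputs of the neurons and the differences $h(x)-y$ are polynomials in $\theta$ of degree at most $S$. The signs of these at most $2^Sn^C$ polynomials determine the true patterns, layer after layer, and then the restriction. This gives at most $e^{CS(S+\log n)}$ restrictions.

Alternatively, consider a set of parameters on which the patterns of the first $l-1$ layers are fixed at all the points. There, the inputs of layer $l$ are at most $n^C$ polynomials, whose signs split the set into at most $n^{CS}$ parts. Iterating up to the output gives at most $n^{CS(L_n+1)}$ restrictions.
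\end{proof}

\begin{lem}\label{pert}
Let $A(\theta)=\prod_l(1+\|\theta^{(l)}\|_2^2)^{1/2}$. If $h,h'$ have the same architecture and parameters $\theta,\theta'$ with $|\theta'_j|\le|\theta_j|$ for all $j$, then
\[
\|h-h'\|_\infty\le\sqrt{d+1}\,A(\theta)\,\|\theta-\theta'\|_1 .
\]
If $h\in\cH_n$, $\tau\le\bar\tau_n$ and $u=\|\theta(h)\|_{\clip,\tau}\le n$, then $\|h-g\|_\infty\le2/n$ for some $g\in\cG_{\lfloor u\rfloor}$.
\end{lem}
\begin{proof}
Pass from $\theta$ to $\theta'$ one layer at a time. In each intermediate network, the outputs $z_l$ of the layers satisfy $1+|z_l|^2\le(1+\|\theta^{(l)}\|_2^2)(1+|z_{l-1}|^2)$. Changing layer $l$ moves $z_l$ by at most $\|\theta^{(l)}-\theta'^{(l)}\|_2(1+|z_{l-1}|^2)^{1/2}$, and each later layer $k$ is $\|\theta^{(k)}\|_2$-Lipschitz. Summing over $l$ proves the first claim.

For the second, delete the parameters of modulus less than $\tau$. At most $u$ remain, and those deleted have $L_1$ norm at most $u\tau$. Since $\|\theta^{(l)}\|_2^2\le uB_n^2$, we have $A(\theta)\le(\sqrt{n+1}\,B_n)^{L_n+1}$. As $N_n\ge n$, the function moves by at most $\sqrt{d+1}\,n(n+1)^{-(L_n+1)/2}\le1/n$. Now apply $\langle\cdot\rangle$.
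\end{proof}

We shall need an arbitrarily small constant in front of the complexity term. It is provided by a large ghost sample, a device that goes back to \cite{devroye}.

\begin{lem}\label{expo}
Suppose that $\cG$ has at most $e^H$ restrictions to any set of at most $n^2$ points. For all $\beta\in\R$,
\begin{equation}\label{e1}
\E\sup_{f\in\cG}\exp\Big\{n\Big[\beta P_n(\xi f)-\tfrac12\beta^2\rho'^2\|f\|_n^2\Big]\Big\}\le e^H .
\end{equation}
If the functions take values in $[0,1]$, $2\le m\le n$ is an integer and $q=(e^\beta-1)/m$, then
\begin{equation}\label{e2}
\E\sup_{f\in\cG}\exp\Big\{n\Big[(\beta-q)P_nf-q(m-1)\E f(X)\Big]\Big\}\le e^H .
\end{equation}
\end{lem}
\begin{proof}
For (\ref{e1}), condition on the $X_i$ and sum over the restrictions. For (\ref{e2}), take an $n\times m$ array $(X_{ij})$ of independent copies of $X$, and pick independently in each row a uniform index $j_i$. By convexity, $e^{\beta f}\le1+(e^\beta-1)f$. So, given the array, $\exp\{\beta\sum_if(X_{ij_i})-q\sum_{i,j}f(X_{ij})\}$ has mean at most $1$, and its supremum over $f$ has mean at most $e^H$. The picked entries form a sample of size $n$ that is independent of the other entries. Integrate out the latter by Jensen's inequality.
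\end{proof}

\begin{prop}\label{dev}
There is a constant $C_0$ and, for each $\delta>0$, a constant $C_\delta$ such that the following holds with probability at least $1-Cn^{-2}$. We have
\begin{equation}\label{d0}
P_n\xi^2\le C,\qquad\sup_{h\in\cH_n}|\Delta(h)|\le C,\qquad\Delta(0)\le C\Big(\|h^*\|_\infty^2+\frac{\log n}{n}\Big).
\end{equation}
Moreover, for all $h\in\cH_n$ and $\tau\le\bar\tau_n$ with $u=\|\theta(h)\|_{\clip,\tau}\le n$,
\begin{align}
\cE(h)&\le C_0\big(\Delta(h)+C_0\Psi(u)/n\big),\label{d1}\\
-\Delta(h)&\le C_\delta\big(\cE(h)+1/n\big)+\delta\,\Psi(u)/n.\label{d2}
\end{align}
\end{prop}
\begin{proof}
Since $\E e^{c\xi^2}\le C$, the first bound in (\ref{d0}) fails with probability at most $e^{-n}$. The second follows from it and (\ref{curv}). The third follows from (\ref{curv}) and (\ref{e1}) for the single function $h^*$.

Let $g\in\cG_S$ and $f=g-h^*$. For fixed $\beta>0$ and $\beta'>1$, apply Lemma \ref{expo} three times: (\ref{e1}) with $-\beta$, then (\ref{e2}) for the functions $f^2/(4F^2)$ with the pairs $(-1,2)$ and $(\beta',\lceil e^{\beta'}\rceil)$ in place of $(\beta,m)$. Use Lemma \ref{growth}, Markov's inequality and $\Psi(S)\ge\log n$. With probability at least $1-Cn^{-2}$, for all integers $S\le n$ and all $g\in\cG_S$,
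\begin{gather}
-P_n(\xi f)\le\frac{\beta\rho'^2}{2}\|f\|_n^2+\frac{C\Psi(S)}{\beta n},\label{g1}\\
\|f\|^2\le C\|f\|_n^2+\frac{C\Psi(S)}n,\qquad\qquad(\beta'-1)\|f\|_n^2\le e^{\beta'}\|f\|^2+\frac{C\Psi(S)}{n},\label{g2}
\end{gather}
where $C$ does not depend on $\beta,\beta'$. For a small $\beta$, (\ref{curv}) and (\ref{g1}) give $\Delta(g)\ge c\|f\|_n^2-C\Psi(S)/n$. With the first part of (\ref{g2}), this proves (\ref{d1}) for $g$. Next, $-\Delta(g)\le-P_n(\xi f)$. Insert the second part of (\ref{g2}) in (\ref{g1}), and take first $\beta$ and then $\beta'$ large. This proves (\ref{d2}) for $g$. Finally, pass from $g$ to $h$ by Lemma \ref{pert}, which changes $\Delta$ and $\cE$ by at most $C/n$.
\end{proof}

\subsection{Construction of networks}\label{constr}
The networks built here have parameters in $[-1,1]$. We compose networks through the identity $z=\sigma(z)-\sigma(-z)$. This replaces each parameter by at most four of the same modulus. The same identity carries a variable across a layer at a bounded cost. We also use the following fact, for integers $G\ge2$ and $j\ge1$.
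\begin{itemize}
\item[\textbf{(R)}] A network of depth $L$ and size $S$ with parameters bounded by $G^j$ can be rewritten with parameters in $[-1,1]$, depth $O(j(L+1))$ and size $O(GjS)$.
\end{itemize}
Indeed, adding $G$ copies of $\sigma(z)-\sigma(-z)$ multiplies $z$ by $G$ with $4G$ unit weights. Divide each affine map by $G^j$, and follow each nonzero coordinate (there are at most $S$ in all) by $j$ such blocks.

In particular, truncating the output to $[-F,F]$ has a bounded cost. A truncated network of depth at most $L_n$ and size at most $n$ belongs to $\cH_n$, after deletion of its idle neurons.

The next lemma is a form of bit extraction (\cite{bmm}, \cite{bhlm}, \cite{vys}). The parameters store a program that walks through a dyadic tree, rather than the coordinates of the points. This saves a logarithm, which we could not afford in Proposition \ref{path}.

\begin{lem}\label{step}
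Let $m,D,b\ge1$ be integers and $\eta=2^{-D}$. Let $\phi:[0,1)\to\{0,1\}$ be constant on each cell of a partition into at most $m$ dyadic intervals of length at least $\eta$. There is a network of depth at most $CD$ that equals $\phi$ at all points at distance at least $\eta$ from the endpoints of the cells. Its nonzero parameters form two groups: at most $C(1+m/(Db))$ of modulus at most $\eta$, and at most $C^bD$ of modulus at most $1$.
\end{lem}
\begin{proof}
Throughout, $x$ is at distance at least $\eta$ from the endpoints.

\emph{Step 1: a program.} Let $\chi(v)=\sigma(v)-\sigma(v-\eta)$. Consider six instructions acting on a state $(v,\delta,o)$:
\[
\delta\leftarrow\delta/2,\quad\delta\leftarrow2\delta,\quad v\leftarrow v-\delta,\quad o\leftarrow o+\chi(v),\quad o\leftarrow o-\chi(v),\quad\text{do nothing}.
\]
Start from $(x,1,0)$ and visit the cells from left to right. For each cell, halve or double $\delta$ until it equals the length of the cell, then apply $v\leftarrow v-\delta$. If $\phi=1$ on the cell, precede this last instruction by $o\leftarrow o+\chi(v)$ and follow it by $o\leftarrow o-\chi(v)$. The tree of the partition has fewer than $2m$ edges, and a depth-first traversal crosses each of them twice. So the program has at most $7m$ instructions.

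At any time $v=x-p$, where the position $p$ is an endpoint that never decreases, and $p,\delta\in[0,1]$ do not depend on $x$. Also, $\chi(x-p)$ equals $\eta$ if $x>p$ and $0$ otherwise. Hence $o\in\{0,\eta\}$ at all times, and $o=\eta\phi(x)$ at the end.

\emph{Step 2: a table.} Cut the program into blocks of $Db$ instructions, padding the last one. Number $j=1,2,\dots$ the blocks during which the position moves. Say that block $j$ starts with $\delta=\delta_j$ and moves the position from $p_j$ to $p_{j+1}$. Let $p_j<x<p_{j+1}$. Every instruction before block $j$ sees $\chi(v)=\eta$, so the block starts from a value $o_j$ that does not depend on $x$. Every instruction after it sees $\chi(v)=0$. It is therefore enough to run block $j$ from $(x-p_j,\delta_j,o_j)$.

Put $q=6^b$, and read the block as a word $w_1\cdots w_D$ whose letters $w_i\in\{0,\dots,q-1\}$ each stand for $b$ instructions. Encode it by $z_j=\sum_i2w_i(2q)^{-i}\in[0,1)$. Let $y_j=(p_j,\delta_j,o_j,z_j)\in[0,1]^4$ and $y_0=0$. For $p_j<x<p_{j+1}$,
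\[
\sum_i\eta(y_i-y_{i-1})\big[\sigma(\eta x-\eta p_i)-\sigma(\eta x-\eta(p_i+\eta))\big]=\eta^3y_j .
\]
The parameters of this layer form the first group. Multiplying by $2^{3D}$ costs depth and size $O(D)$, by (R).

\emph{Step 3: reading one letter.} If $z$ encodes a word with first letter $w$, then $y=2qz$ equals $2w+z'$, where $z'\in[0,1)$ encodes the rest of the word. For $0\le i<q$, the quantity
\[
e_i=\sigma(y-2i+1)-\sigma(y-2i)-\sigma(y-2i-1)+\sigma(y-2i-2)
\]
is the indicator of $i=w$, and $z'=y-\sum_i2ie_i$. The letter $i$ sends the state to a point
\[
T_i=\Big(v-\alpha\delta,\ \alpha'\delta,\ o+\sum\nolimits_l\pm\chi(v-\alpha_l\delta)\Big),
\]
with at most $b$ terms in the sum and coefficients at most $4^b$. The coordinates of $T_i$ are bounded by $M=C4^b$. The new state is thus, coordinatewise,
\[
\sum_i\big[\sigma(T_i-M(1-e_i))-\sigma(-T_i-M(1-e_i))\big].
\]
This defines a network of bounded depth whose size and parameters are at most $C^b$. By (R) with $j=1$, we may take its parameters in $[-1,1]$, at the cost of a larger $C$. Compose $D$ copies of it, and multiply the final value of $o$ by $2^D$.
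\end{proof}

\begin{lem}\label{interp}
Let $X$ have a density bounded by $2^d$. There is a constant $C_1$ such that, w.h.p., for all $y_1,\dots,y_n\in[-F,F]$ taking at most four distinct values, some $h\in\cH_n$ of size at most $C_1/\mu_n$ satisfies $h(X_i)=y_i$ for all $i$.
\end{lem}
\begin{proof}
Let $U_i$ be the first coordinate of $X_i$. W.h.p., the $U_i$ are at mutual distance at least $n^{-3}$. Starting from $[0,1)$, bisect every interval containing two or more of them. This gives $T+1$ cells of length at least $n^{-3}/2$, where $T$ counts the dyadic intervals of length at least $n^{-3}$ with two or more points. We have
\[
\E T\le\sum_{l\ge0}\min(2^l,2^dn^22^{-l})\lesssim n .
\]
Moving one point changes $T$ by $O(\log n)$, so $T\lesssim n$ w.h.p. by McDiarmid's inequality. W.h.p., the $U_i$ are also at distance at least $n^{-5}$ from all the $O(n^3)$ possible endpoints.

Apply Lemma \ref{step} with $m\lesssim n$ to the indicator of each of the four values, combine the networks linearly, and truncate. If $a\ge1/2$, take $D=\lfloor c\sqrt n\rfloor$ and $b=1$, which gives size $O(\sqrt n)$. If $a<1/2$, take $D=\lfloor cL_n\rfloor$ and $b=\lfloor c\log n\rfloor$, with $c$ so small that $C^b\le n^{1/2-a}$. The size is then $O(n/(L_n\log n)+\sqrt n)=O(1/\mu_n)$. In both cases the depth is at most $L_n$ for $c$ small.
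\end{proof}

Approximation rates of the following type are known (\cite{yz}, \cite{siegel}, \cite{nagler}). We include a proof, because we need simultaneous bounds on the size, the depth and the parameters.

\begin{lem}\label{approx}
Let $h^*\in\mathcal C^{s,\mathcal K}$ and let $P_X$ be any law on $\mathcal X$. Let $J,b\ge1$ and $D\ge J^3$ be integers, and put $K=2^{Jd}$. There is a network $h$ with parameters in $[-1,1]$, $\|h\|_\infty\le F$, depth at most $CD$ and size at most $CK/(Db)+C^bD$, such that $\|h-h^*\|^2\le CK^{-2s/d}$.
\end{lem}
\begin{proof}
Put $\zeta=2^{-\lceil(2s+1)J\rceil}$. Call a point good if all its coordinates are at distance at least $\zeta$ from $2^{-J}\Z$. By averaging, there is $x_0\in[0,1]^d$ such that $(X+x_0)/2$ is good except with probability $C2^J\zeta\le C2^{-2sJ}$. Extend $h^*$ to $\R^d$ with H\"older norm at most $C$, and let $f(x)=h^*(2x-x_0)$. It suffices to approximate $f$ within $C2^{-sJ}$ at the good points of $[0,1]^d$, and then to truncate.

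Set $f_{-1}=0$, and define $f_l$ for $0\le l\le J$ as follows. On each dyadic cube of side $2^{-l}$, use the local variable $y=2^lx-\lfloor2^lx\rfloor$. Take a Taylor polynomial of $f$ of degree $[s]$ at a point of the cube, subtract $f_{l-1}$, and round the coefficients in $y$ to multiples of $2^{-ls}$. The result is $f_l-f_{l-1}$ on that cube. Then $|f-f_l|\le C2^{-ls}$ whatever the earlier errors, and so $|f_l-f_{l-1}|\le C2^{-ls}$. By equivalence of norms on polynomials of degree at most $[s]$, the coefficients of $2^{ls}(f_l-f_{l-1})$ are bounded integers. Thus $f_l-f_{l-1}$ is a sum of boundedly many terms $\pm2^{-ls}e\,y^\alpha$, where $e\in\{0,1\}$ depends only on the cube.

At a good point, the binary digits of a coordinate are obtained by repeating the two operations $\mathrm{digit}=[\sigma(y-\frac12)-\sigma(y-\frac12-\zeta)]/\zeta$ and $y\leftarrow2y-\mathrm{digit}$. After $l$ steps we know the local variable and the number $i\in\{0,\dots,2^{ld}-1\}$ of the cube. By (R), this costs depth and size $O(J^2)$. Each bit $e$ is then computed from $2^{-ld}(i+\frac12)$ by Lemma \ref{step}, with $m=2^{ld}$ and with
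\[
D_l=\lceil D2^{-(J-l)d/2}\rceil+Jd+1
\]
in place of $D$. By \cite{yar} and \cite[Lemma A.2]{sh}, the product on $[0,1]^2$ is approximated within $2^{-j}$ by a $[0,1]$-valued network of depth and size $O(j)$ with parameters in $[-1,1]$. So $e\,y^\alpha=\sigma(y^\alpha+e-1)$ is obtained within $2^{-sJ}$ at cost $O(J)$.

Run the levels one after the other, carrying $x$ and the partial sum along. The bounds follow from $\sum_l(D_l+J^2)\lesssim D$ and $\sum_l2^{ld}/D_l\lesssim K/D$.
\end{proof}

\subsection{Accurate networks on the path are very sparse}
The next proposition is the core of the lower bound. Let $y(Y)$ be the minimizer of $\ell(\cdot,Y)$ on $[-F,F]$. It is the truncation of $Y$ for the square loss, and $FY$ for the logistic loss.

\begin{prop}\label{path}
Suppose that $X$ has a density bounded by $2^d$, that $\|h^*\|_\infty\le F/2$, and that $y(Y)$ takes at most four values. In the regression model, suppose also that $\epsilon=\pm\rho$. There is $c_1>0$ such that the following holds w.h.p. If $\hh$ satisfies (\ref{spdnn}) for some $\lambda>0$ and $\tau\le\bar\tau_n$, and if $\cE(\hh)\le c_1$, then
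\[
\lambda\ge c\mu_n\qquad\text{and}\qquad\mu_n\|\theta(\hh)\|_{\clip,\tau}\le C\Big(\cE(\hh)+\|h^*\|_\infty^2+\frac{\log n}{n}\Big).
\]
\end{prop}
\begin{proof}
Let $h^\circ$ be the network of Lemma \ref{interp} for the values $y(Y_i)$. It minimizes $\Delta$ over $\cH_n$. Moreover $\Delta(h^\circ)\le-\gamma$, where $\gamma=\rho^2-(\rho-F/2)_+^2>0$ for the square loss and $\gamma=\log(1+e^{-F/2})-\log(1+e^{-F})>0$ for the logistic loss. Put $u=\|\theta(\hh)\|_{\clip,\tau}$. Comparing $\hh$ with $h^\circ$ gives
\begin{equation}\label{cmp}
\Delta(\hh)+\lambda u\le\Delta(h^\circ)+\lambda C_1/\mu_n .
\end{equation}
As $\Delta(\hh)\ge\Delta(h^\circ)$, we get $u\le C_1/\mu_n$, however small $\lambda$ is. Let $\delta=\gamma/(4C_1)$. By (\ref{psi}), and by (\ref{d2}) applied with a small multiple of $\delta$,
\begin{equation}\label{gain}
-\Delta(\hh)\le C\Big(\cE(\hh)+\frac{\log n}n\Big)+\delta\mu_nu .
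\end{equation}
The last term is at most $\gamma/4$. So $\Delta(\hh)\ge-\gamma/2$ if $c_1$ is small, and (\ref{cmp}) yields $\lambda C_1/\mu_n\ge\gamma/2$, that is, $\lambda\ge2\delta\mu_n$. Now compare $\hh$ with the zero network. By (\ref{d0}) and (\ref{gain}),
\[
2\delta\mu_nu\le\lambda u\le\Delta(0)-\Delta(\hh)\le C\Big(\cE(\hh)+\|h^*\|_\infty^2+\frac{\log n}n\Big)+\delta\mu_nu .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}(i)}\label{low}
Let $Q_+=[\frac18,\frac38)\times[\frac14,\frac34)^{d-1}$ and $Q_-=Q_++(\frac12,0,\dots,0)$. Each has volume $2^{-d-1}$. Fix a $C^\infty$ function $\Phi$ with compact support in $(0,1)^d$, with $|\Phi|\le1$ and $\Phi=\pm1$ on $Q_\pm$. For an integer $k$, put $K=k^d$ and $t=c_0k^{-2s}$. For $\omega\in\{-1,1\}^K$, define
\[
h_\omega(x)=\sqrt t\sum_{i\in\{0,\dots,k-1\}^d}\omega_i\,\Phi(kx-i).
\]
The supports are disjoint, so $h_\omega\in\mathcal C^{s,\mathcal K}$ for all $k$ and $\omega$ if $c_0$ is a small constant. We use designs of the form
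\begin{equation}\label{design}
X=(I+V)/k,\quad I\text{ uniform on }\{0,\dots,k-1\}^d,\quad V\in[0,1)^d\text{ independent of }I,\quad P(V\in Q_+)\ge2^{-d-1}.
\end{equation}

\begin{lem}\label{count}
Assume (\ref{design}). If $\cG$ has fewer than $e^{K/8}/2$ restrictions to any set of $K$ points, then there is $\omega$ such that $\|g-h_\omega\|^2\ge2^{-d-4}t$ for all $g\in\cG$.
\end{lem}
\begin{proof}
Suppose that each $\omega$ has some $g_\omega\in\cG$ with $\|g_\omega-h_\omega\|^2<2^{-d-4}t$. For $v\in Q_+$, let $N(\omega,v)$ count the indices $i$ for which the sign of $g_\omega((i+v)/k)$ differs from $\omega_i$, zero being counted as positive. Then
\[
\|g_\omega-h_\omega\|^2\ge2^{-d-1}tK^{-1}\E[N(\omega,V)\mid V\in Q_+].
\]
So, for some $v$, the average of $N(\omega,v)$ over $\omega$ is less than $K/8$, and at least half of the $\omega$ have $N(\omega,v)\le K/4$. By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most $2^Ke^{-K/8}$ sign vectors. Hence $\cG$ has at least $e^{K/8}/2$ restrictions to the points $(i+v)/k$, a contradiction.
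\end{proof}

For regression, let $\epsilon=\pm\rho$ with equal probabilities and let $V$ be uniform on $Q_+\cup Q_-$. Then $X$ has a density bounded by $2^d$, and for $h^*=h_\omega$ the response $Y=\pm\sqrt t\pm\rho$ takes at most four values. For the logistic loss, and for regression with $\rho>F$ and $t$ small, we have $y(Y)=\pm F$, so $X$ can be taken uniform. In each case Proposition \ref{path} applies, uniformly in $\omega$. With $C_2$ a large constant, take
\[
k=\big\lceil C_2n^{1/(2s+d)}\big\rceil\quad\text{if }a<a_*,\qquad\qquad k=\big\lceil C_2\mu_n^{-2/(4s+d)}\big\rceil\quad\text{if }a\ge a_* .
\]
Then $t\asymp r_n$, $t\ge(\log n)/n$ and $K\le n^2$. By Proposition \ref{path}, w.h.p., every $\hh\in\cT_n$ with $\cE(\hh)\le t$ has clipped norm at most $C_3t/\mu_n$, where $C_3$ depends neither on $C_2$ nor on $\omega$. By Lemma \ref{pert}, such an $\hh$ is within $2/n$ of $\cG_S$, where $S=\lfloor C_3t/\mu_n\rfloor$. From (\ref{psi}),
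\begin{align*}
\Psi(S)&\lesssim nt+\log n\lesssim C_2^{-(2s+d)}K+\log n&&\text{if }a<a_*,\\
\Psi(S)&\lesssim t^2/\mu_n^2+\log^2n\lesssim C_2^{-(4s+d)}K+\log^2n&&\text{if }a\ge a_*,
\end{align*}
with constants that do not depend on $C_2$. So, for $C_2$ large, Lemmas \ref{growth} and \ref{count} give a deterministic $\omega$ such that $\|g-h_\omega\|^2\ge2^{-d-4}t$ on $\cG_S$. Take $h^*=h_\omega$. W.h.p., each $\hh\in\cT_n$ either has $\cE(\hh)>t$, or is within $2/n$ of $\cG_S$ and then has $\cE(\hh)\ge ct$. \qed

\subsection{Proofs of Theorems \ref{thm2}, \ref{thm1}(ii) and \ref{thm3}}
\emph{Theorem \ref{thm2}.} The second assertion follows from Proposition \ref{path} with $h^*=0$. For the first, let $\lambda\ge C'\mu_n$ with $C'\ge1$, and work on the event of Proposition \ref{dev}. Put $u=\|\theta(\hh)\|_{\clip,\tau}$. Comparison with the zero network gives $\lambda u\le C$, so $u\le C/\mu_n$. By (\ref{psi}), $C_0\Psi(u)/n\le\lambda u+C(\log n)/n$ for $C'$ large. Hence (\ref{d1}) and (\ref{spdnn}) give, for every $h\in\cH_n$,
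\[
\cE(\hh)\le C_0\Big(\Delta(h)+\lambda\|\theta(h)\|_{\clip,\tau}+C\frac{\log n}{n}\Big).
\]
Fix $h$ and take expectations. We have $\E\Delta(h)=\cE(h)$, $\E\Delta(h)^2\le C$ and $\cE(\hh)\le C$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(1/n)$. \qed

\medskip

\noindent\emph{Theorem \ref{thm1}(ii).} Insert the network of Lemma \ref{approx} in Theorem \ref{thm2}.

If $a<a_*$, take $K\asymp n^{2a_*}$, $D=\lfloor cL_n\rfloor$ and $b=\lfloor c\log n\rfloor$, with $c$ so small that the depth is at most $L_n$ and $C^b\le n^{a_*-a}$. The size is $O(K/(L_n\log n)+n^{a_*})=O(K/(L_n\log n))$. The risk is therefore $O(K^{-2s/d}+K/n)=O(r_n)$.

If $a\ge a_*$, take $K\asymp\mu_n^{-2d/(4s+d)}$, $D=\lfloor\sqrt K\rfloor$ and $b=1$. The inequality $a\ge a_*$ is equivalent to $(1-a)d/(4s+d)\le a$, which gives $D=o(L_n)$ when $a<1/2$. When $a\ge1/2$, we have $D=o(\sqrt n)$. The size is $O(\sqrt K)$, and the risk is $O(K^{-2s/d}+\mu_n\sqrt K)=O(r_n)$. \qed

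\medskip

\noindent\emph{Theorem \ref{thm3}.} Apply Lemma \ref{approx} with $b=1$, $D=\lfloor\sqrt K\rfloor$ and $K\asymp n^{2a_*}$. If $K/n^{2a_*}$ is small enough, we get $h\in\cH_n$ of size at most $n^{a_*}$ with $\cE(h)\lesssim n^{-2s/(2s+d)}=n^{2a_*-1}$. Work on the event of Proposition \ref{dev}. For estimator (ii), comparison with the zero network shows that the clipped norm is $O(\sqrt n)$. For estimator (i), use $\tau=0$. In both cases, (\ref{d1}) and the first bound in (\ref{psi}), whose constants do not involve $s$, give
\[
\cE(\hh)\le C_0\big(\Delta(h)+Cn^{2a_*-1}\big),
\]
provided that $C'$ is large in case (ii). Take expectations as above. \qed

\subsection{Proof of Theorem \ref{thm4}}
We use the functions $h_\omega$ of Subsection \ref{low}. Put $\alpha=3s+(s\wedge1)$ for part (i) and $\alpha=4s$ for part (ii). Let $k$ be the least power of two above $C_2(n\log n)^{1/(\alpha+d)}$. Then $8k$ divides $m_0$, so (\ref{design}) holds, and $(\log n)/n\le t\le n^{-c}$. Let $h^*=h_\omega$, with $\omega$ and $C_2$ to be chosen in Step 4. The constants below do not depend on them.

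\medskip

\emph{Step 1: memorizing must be expensive.} The grid has $m=m_0^d\in[n,2^dn]$ sites. W.h.p., no site is hit more than $\log n$ times, since $m/\lfloor\log n\rfloor!\to0$. Then $\|f\|_n^2\le C\|f\|^2\log n$ for all $f$. The number of observations that are alone at their site has mean at least $n/e$, so it exceeds $n/3$ w.h.p. by McDiarmid's inequality. Let $h^\circ$ equal $-\beta\sign(\xi_i)$ at each such $X_i$, and $0$ on the rest of the grid. We have $\E[|\xi|\mid X]\ge c$. For a small constant $\beta$, (\ref{curv}) and Chebyshev's inequality therefore give $\Delta(h^\circ)\le-c$ w.h.p. We work on these events and on the event (\ref{d0}).

Let $\hh$ be a minimizer for some $\pi\in\Pi$. We may assume that $\cE(\hh)\le t$. Put
\[
\theta=\theta(\hh),\qquad v=\pen_\pi(\hh),\qquad\varpi=\pi(1).
\]
By (\ref{curv}) and the Cauchy--Schwarz inequality, $-\Delta(\hh)\le C\sqrt{t\log n}$. Comparison with the zero network gives
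\begin{equation}\label{v}
v\le\Delta(0)-\Delta(\hh)\le C\sqrt{t\log n}.
\end{equation}
In the same way, every network in $\cH_n$ that agrees with $h^\circ$ on the grid has penalty at least $\Delta(\hh)-\Delta(h^\circ)\ge c$.

The map $x\mapsto\sum_{j=1}^dm_0^{1-j}x_j+1/(2m)$ sends the grid bijectively to the midpoints of the dyadic intervals of length $1/m$. So Lemma \ref{step} with $b=1$, applied twice, provides such a network for every integer $D$ between $\log_2(2m)$ and $c_2\sqrt n$, where $c_2$ is a small constant. It has $O(n/D)$ nonzero parameters of modulus at most $2^{-D}$, and $O(D)$ others of modulus at most $1$. Therefore, for all these $D$,
\begin{equation}\label{price}
\frac nD\,\pi(2^{-D})+D\varpi\ge c .
\end{equation}
Taking $D=\lfloor c_2\sqrt n\rfloor$ gives $\varpi\ge cn^{-1/2}$.

\medskip

\emph{Step 2: expensive unit weights make $\hh$ too flat.} Since $\pi(w)\ge\varpi\min(w^2,1)$,
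\[
W:=\sum_j\min(\theta_j^2,1)\le v/\varpi .
\]
Put $\zeta=\min(1/2,k\sqrt t)$ and suppose that $v/\varpi\le\zeta$. Then every weight matrix has operator norm at most $\sqrt W<1$. There are at least two of them, so $\hh$ is $W$-Lipschitz, with $W\le k\sqrt t$. Pair each grid point $x$ of a set $(i+Q_+)/k$ with the grid point $x'=x+(\frac1{2k},0,\dots,0)$. We have $|h^*(x)-h^*(x')|=2\sqrt t$, while $|\hh(x)-\hh(x')|\le\sqrt t/2$. These pairs carry mass $2^{-d}$, so $\cE(\hh)\ge ct$, as required.

From now on, we assume that $\varpi<v/\zeta$. By (\ref{v}), this implies $v+\varpi\le n^{-c}$.

\medskip

\emph{Step 3: otherwise $\hh$ has a short description.} Take $D=\lfloor c_3/\varpi\rfloor$, with $c_3$ small. Then $D$ lies between a positive power of $n$ and $c_2\sqrt n$, and (\ref{price}) gives
\begin{equation}\label{small}
\pi(2^{-D})\ge c/(n\varpi).
\end{equation}
So at most $M=Cn\varpi v$ parameters have modulus at least $2^{-D}$. The network has at most $n^C$ parameters in all, and
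\[
\log A(\theta)\le\frac12\sum_j\log(1+\theta_j^2)\le CW\log n\le CvD\log n=o(D).
\]
Delete the parameters of modulus less than $2^{-D}$. Round the others toward zero to multiples of $2^{-j}$, where $j=\lceil C(W+1)\log n\rceil$. By Lemma \ref{pert}, this moves $\hh$ by at most $1/n$.

Encode the new network by its depth, $j$, its size, and the positions and values of its nonzero parameters. The number of bits used is at most
\begin{equation}\label{bits}
C\big(M(W+1)+1\big)\log n\le C\big(nv(v+\varpi)+1\big)\log n\le n .
\end{equation}
Let $\mathcal D_\Lambda$ be the set of functions $\langle h\rangle$ such that $h$ has a code of at most $\Lambda$ bits. It has at most $2^{\Lambda+1}$ elements, and depends neither on the data nor on $\pi$. We have shown that $\hh$ is within $2/n$ of $\mathcal D_\Lambda$, with $\Lambda$ bounded as in (\ref{bits}).

\medskip

\emph{Step 4: conclusion of (i).} Apply (\ref{e1}) with a small negative $\beta$, a union bound over $\Lambda\le n$, and (\ref{curv}). W.h.p., $-\Delta(g)\le C(\Lambda+\log n)/n$ for all $\Lambda\le n$ and all $g\in\mathcal D_\Lambda$. So (\ref{v}) improves to
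\[
v\le Ct+Cv(v+\varpi)\log n .
\]
As $v+\varpi\le n^{-c}$, we get $v\le Ct$, and then $\varpi\le Ct/\zeta$. Since $t^2/\zeta\asymp k^{-3s-(s\wedge1)}$, the length (\ref{bits}) is at most
\begin{equation}\label{final}
\Lambda_0=C(nk^{-\alpha}+1)\log n\le CC_2^{-(\alpha+d)}K+C\log n .
\end{equation}
For $C_2$ large, Lemma \ref{count} applies to $\mathcal D_{\Lambda_0}$ and provides a deterministic $\omega$. For this $\omega$ we obtain $\cE(\hh)\ge ct$, which is (i).

\medskip

\emph{Step 5: the clipped penalty.} Now let $\pi(w)=\lambda\min(w/\tau,1)$. If $\tau>0$, then $\pi(2^{-D})/\varpi\le2^{-D}/(\tau\wedge1)$. By (\ref{small}) and $\varpi\le1$, this ratio is at least $c/n$. Hence $\tau\le Cn2^{-D}$ and $\varpi=\lambda$, and both statements also hold when $\tau=0$. In Step 3 we can therefore delete the parameters of modulus less than $\tau$ instead. Each remaining nonzero parameter costs $\varpi$, so we may take $M=v/\varpi$. As $\varpi\ge cn^{-1/2}$, the bound (\ref{bits}) becomes $C(nv^2+1)\log n$. Step 4 gives $v\le Ct$ as before, and (\ref{final}) holds with $\alpha=4s$. This proves (ii). \qed

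\end{document}
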